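# The Complexity of Finding Any Stationary Point in Multiset Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiset canonical correlation analysis maximizes a quadratic form over a product of spheres. The global optimum is NP-hard to find, so algorithms settle for a solution of the first-order equations, known as the multivariate eigenvalue problem. We determine the complexity of finding even one solution, of any type, to an accuracy given in binary. For every fixed view dimension $n\ge 50$, the problem is PLS-complete if $n$ is even. If $n$ is odd, it is complete for the intersection of PLS with the variant of PPAD in which the number of known sources is a power of two. In the query model, this class lies strictly between CLS and PLS and is not contained in PPA. Both hardness results rest on a universality theorem: the stationary points of a correlation problem can be forced to encode critical points of any efficiently computable smooth function on a suitable product of spheres.

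## 1 Introduction

An object is often observed through several sets of variables, called views. Canonical correlation analysis (CCA) looks for one linear combination in each view so that the combinations are highly correlated. With two views this is a singular value problem. With $m$ views, the classical objective is the sum of pairwise correlations (SUMCOR) [14, 17].

Rupnik, Skraba, Shawe-Taylor and Guettes [21] proved that maximizing SUMCOR is NP-hard. They therefore turned to Horst's local algorithm, observed linear convergence in experiments, and noted that its rate is unknown. Behind the question of the rate is a more basic one. Can *any* algorithm reach a stationary point in time polynomial in the input length and the number of digits required?

There are reasons to expect so. For two views, or any fixed number of views, such an algorithm exists [4]. In the hard instances of [21], every feasible point is stationary. By the Morse inequalities, a generic instance has at least $2^m$ stationary points, and any of them would do.

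We show that the problem is nevertheless hard. Our contributions are the following.

- For views of a fixed even dimension $n\ge50$, finding a stationary point is PLS-complete. It is as hard as any local search problem.
- For views of a fixed odd dimension $n>50$, it is complete for a class that we call $\mathsf{CLS}[\frac12]$. We know of no earlier natural complete problem for this class.
- In the query model, $\mathsf{CLS}[\frac12]$ differs from both CLS and PLS and is not contained in PPA. Thus the odd case has neither of the complexities usually associated with stationary points.
- We prove a universality theorem that transfers critical point problems from general smooth functions to SUMCOR.

The main obstacle is that an auxiliary unit vector always has both a maximizing and a minimizing position, and the solver may choose either. In a naive gadget the two positions exert opposite forces on the other variables. We construct a gadget that exerts the same nonlinear force in all of its stationary positions.

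Section 2 reviews earlier work. Section 3 states the main theorem and proves the upper bounds. Section 4 proves universality, and Section 5 constructs the hard instances. Section 6 lists open questions, and the Appendix collects notation.

## 2 Background

The SUMCOR iteration is due to Horst [14]. Chu and Watterson [5] studied its stationarity equations as the multivariate eigenvalue problem and proved convergence in the generic case. Later work gave conditions for global optimality and convergent variants of the iteration [21, 23, 24]. None of these results gives a running time polynomial in the number of digits.

Problems that always have solutions are classified by classes such as PLS [15], PPAD and PPA [20]. Fearnley, Goldberg, Hollender and Savani proved that $\mathsf{CLS}=\mathsf{PLS}\cap\mathsf{PPAD}$ and that finding a KKT point of a smooth function on a box is complete for this class [8]. Completeness was extended to explicit polynomials of degree five [1], and then to quadratics [9]. The last result is the closest to ours, but its gadgets rely on inequality constraints, which SUMCOR lacks.

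Hollender and Zampetakis [13] proved PLS-completeness for stationary points of a smooth function given by a Turing machine, using a periodic function on the plane. PLS-completeness is also known for second-order stationary points under constraints [18]. Here the function is an explicit quadratic form, and saddle points are accepted.

Goldberg and Hollender [10] related the Euler characteristic of a domain to the number of known sources in End-of-Line. They showed that polynomially many sources still give PPAD. Exponentially many sources are discussed in [11], and a lower bound of Beame and Riis [3] applies to them.

We borrow four further ideas:

- encoding a circuit by penalty terms that transmit its gradient [9];
- using shifted copies to make bit extraction robust [6];
- producing interactions by perturbation gadgets [16];
- pairing a graph with its reversal [11].

Lemma 5.1 is a short variant, on an annulus, of the constructions in [8, 13].

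## 3 Sum of correlations stationarity problem

Let $(n_1,\dots,n_m)$ be the view dimensions and $N=\sum n_i$. Write $x^{(i)}\in\mathbb R^{n_i}$ for the $i$-th block of $x\in\mathbb R^N$. After each view is whitened, SUMCOR becomes

$$\max\ x^TAx\quad\text{subject to}\quad \|x^{(i)}\|=1,\quad i=1,\dots,m,$$

where $A$ is an arbitrary positive definite matrix with identity diagonal blocks [21]. The Lagrange equations are $F_A(x,\lambda)=0$, where

$$F_A(x,\lambda)=\Big((Ax)^{(i)}-\lambda_ix^{(i)},\ \|x^{(i)}\|^2-1\Big)_{i=1}^m .$$

**The problem MEP.** Given a symmetric rational matrix $A$, the view dimensions, and $\varepsilon\in(0,\frac14)$ in binary, find rational $x,\lambda$ with $\|F_A(x,\lambda)\|\le\varepsilon$. We write $\mathrm{MEP}_n$ for the restriction to SUMCOR matrices with all $n_i=n$.

A point is *$\varepsilon$-critical* for a function on a manifold if the gradient along the manifold has norm at most $\varepsilon$. Normalization and rounding convert between solutions of MEP and approximately critical points of $x^TAx$. The error changes by a factor polynomial in $N$ and $\|A\|$.

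Call a positive number *moderate* if it lies between $2^{-p}$ and $2^p$, where $p$ is polynomial in the input length. All parameters in our reductions are moderate. Real numbers are computed to polynomially many bits. Discrete solutions are recovered by rounding to a few candidates and testing them.

### 3.1 Complexity classes

An instance of **Iter** is a circuit computing a map $C$ on $\{0,\dots,M-1\}$ with $C(v)\ge v$ and $C(0)>0$. A node is *active* if $C(v)>v$. A solution is an active node $v$ for which $C(v)$ is inactive. This problem is PLS-complete [19].

A *line system* is a directed graph with in- and out-degrees at most one, given by consistent successor and predecessor circuits, together with an integer $k\ge0$. Its first $2^k$ nodes are the *known sources*. They have no incoming edge, but we count each as having one phantom incoming edge. A node is *unbalanced* if its two degrees differ. The system is *layered* if the nodes form layers $0,\dots,T$, edges go from each layer to the next, and the known sources are in layer $0$.

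**Dyadic End-of-Line** asks for an unbalanced node of a line system. We write $\mathsf{PPAD}[\frac12]$ for the class of problems reducible to it, and define

$$\mathsf{CLS}[\tfrac12]=\mathsf{PLS}\cap\mathsf{PPAD}[\tfrac12].$$

The case $k=0$ defines PPAD. Asking for a sink when $k=0$ defines PPADS, and doing so in a layered system defines SOPL. Sinks are unbalanced, and $\mathsf{SOPL}=\mathsf{PLS}\cap\mathsf{PPADS}$ by [11]. Hence

$$\mathsf{CLS}\subseteq\mathsf{CLS}[\tfrac12]\subseteq\mathsf{SOPL}\subseteq\mathsf{PLS}.\tag{1}$$

**Theorem 3.1.** *Fix $n\ge50$. Then $\mathrm{MEP}_n$ is PLS-complete if $n$ is even, and $\mathsf{CLS}[\frac12]$-complete if $n$ is odd.*

**Remark.** The hardness also applies to finding a point close to an exact solution, since such a point has a small residual. It survives exponentially small perturbations of $A$, so a genericity assumption does not remove it.

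### 3.2 Local solutions

**Proposition 3.2.** *MEP is in PLS.*

**Proof.** Adding a multiple of $I$ does not change the gradient along the spheres. We may therefore assume that $A\succeq0$ and that $g_i=(Ax)^{(i)}$ has norm at least one at every feasible $x$.

Horst's step is $x_+^{(i)}=g_i/\|g_i\|$. Let $r_i$ be the component of $g_i$ orthogonal to $x^{(i)}$. By convexity,

$$x_+^TAx_+-x^TAx\ \ge\ 2\sum_i\big(\|g_i\|-\langle g_i,x^{(i)}\rangle\big)\ \ge\ \sum_i\frac{\|r_i\|^2}{\|g_i\|}\ \ge\ \frac{\sum_i\|r_i\|^2}{\sqrt m\,\|A\|}.$$

Thus the step gains a moderate amount unless $x$ is $\varepsilon$-critical. Rounding points and objective values to sufficiently fine moderate grids preserves a positive gain. This gives a PLS problem whose local optima are $\varepsilon$-critical. ∎

The same estimate gives a running time polynomial in $N$, $\|A\|$ and $1/\varepsilon$. High accuracy is therefore necessary for any hardness result.

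### 3.3 Views of odd dimension

When all $n_i$ are odd, the feasible set has Euler characteristic $2^m$. We turn this into $2^m$ known sources.

We use the standard piecewise linear path-following theorem [7, 22]. Interpolate a map from a $(D+1)$-dimensional box to $\mathbb R^D$ on a Freudenthal triangulation. Call a $D$-simplex *complete* if its image contains $(\xi,\xi^2,\dots,\xi^D)$ for all small $\xi>0$.

Every $(D+1)$-simplex has zero or two complete facets. Joining these pairs gives paths and cycles, with endpoints exactly at the complete boundary simplices. A determinant orients them consistently, and successors and predecessors are computable in polynomial time. On a fixed face of the box, the sign of the Jacobian determines whether a path starts or ends.

**Proposition 3.3.** *If all $n_i$ are odd, MEP is in $\mathsf{PPAD}[\frac12]$.*

**Proof.** Write a block as $(a,z)\in\mathbb R\times\mathbb R^{n_i-1}$, with multiplier $\lambda$. Let $J$ be a direct sum of planar quarter turns on $\mathbb R^{n_i-1}$, and let $\operatorname{clip}$ denote truncation to $[-1,1]$. Define maps on $\mathbb R^{N+m}$ blockwise by

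$$\Psi_0=\big(-\lambda\operatorname{clip}(2a),\ Jz,\ |a|-1\big),\qquad \Psi_1=\big(-\lambda a,\ (J-\lambda)z,\ a^2+\|z\|^2-1\big).$$

Put $\Psi_2=F_A$, and interpolate linearly to obtain $\Psi_s$ for $s\in[0,2]$.

Suppose $\|\Psi_s\|\le\frac14$. If $s\le1$, then $\|(J-s\lambda)z\|\ge\|z\|$ gives $\|z\|\le\frac14$. The last component then gives $\big||a|-1\big|\le\frac5{16}$, and the first gives $|\lambda|\le\frac12$. If $s\ge1$, then $\Psi_s=F_B$ for a matrix with $\|B\|\le\|A\|+1$. Each block has norm strictly between $\frac12$ and $2$, so $|\lambda_i|\le4\sqrt m\|B\|+1$. In both cases the point lies in the interior of a fixed box of moderate size.

Triangulate the product of this box with $[0,2]$ so finely that $\Psi$ varies by less than $\varepsilon$ on every simplex. Then $\|\Psi\|\le\varepsilon$ on every complete simplex. None lies on a side face, and any on the face $s=2$ solves MEP.

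The map $\Psi_0$ has exactly $2^m$ zeros, given by $a=\pm1$, $z=0$, $\lambda=0$ in each block. On each component of $\{\|\Psi_0\|\le\frac14\}$ it is affine, with blocks $(\mp\lambda,Jz,\pm a-1)$. Each block has determinant $1$ for either sign.

Hence there is exactly one complete simplex at each zero, and all of them can be taken as sources. They are found by locating the preimage of $(\xi,\xi^2,\dots)$ with lexicographic comparisons. Attach $2^m$ new nodes, indexed by the sign patterns, to these simplices and declare them the known sources. Every unbalanced node now lies on the face $s=2$. ∎

### 3.4 Position of the class

In the query model, circuits are replaced by black boxes, and reductions are decision trees of polylogarithmic depth. The *degree* of a search problem over a field is the least degree of a Nullstellensatz refutation of the assertion that it has no solution. We use the following facts.

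- Reductions preserve polylogarithmic degree, and problems in PPA have polylogarithmic degree over $\mathbb F_2$ [2, 12].
- The defining problem of SOPL on $M$ nodes has degree $M^{\Omega(1)}$ over every field [12].
- For $M\ge4^k$, refuting the existence of a bijection from $M+2^k$ points to $M$ points requires degree at least $2^k-1$ over $\mathbb F_2$ [3].

**Proposition 3.4.** *In the query model, the first two inclusions in (1) are strict, and $\mathsf{CLS}[\frac12]\not\subseteq\mathsf{PPA}$.*

**Proof.** In a line system, in-degree minus out-degree sums to $2^k$ over all nodes. This is a refutation of polylogarithmic degree over $\mathbb F_3$. So $\mathsf{SOPL}\not\subseteq\mathsf{PPAD}[\frac12]$.

Next, consider the problem of solving either a given SOPL instance or a given dyadic instance with $4^k+2^k$ nodes, the two being of comparable size. It belongs to $\mathsf{CLS}[\frac12]$. A bijection from all nodes onto those that are not known sources would be a line system without unbalanced nodes. Thus both parts have degree $2^{\Omega(k)}$ over $\mathbb F_2$.

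As in [12], we combine them by duality. A system has no refutation of degree $d$ exactly when some linear functional sends $1$ to $1$ and annihilates all multiples of its equations of degree at most $d$. For two systems in disjoint variables, the product of these functionals works for the union. So the combined problem is not in PPA, which contains CLS. ∎

## 4 Universality of the sum of correlations

Fix $n\ge50$. In $\mathbb R^5=\mathbb R^2\oplus\mathbb R^3$, take the unit circle of the first summand and the unit sphere of the second. Put

$$\Sigma=S^1\quad(n\text{ even}),\qquad \Sigma=S^1\sqcup S^2\quad(n\text{ odd}).$$

A function is *efficient* if its values, its gradient and the Lipschitz constant of its gradient have moderate bounds, and if its value and gradient can be computed to $p$ bits in time polynomial in $p$ and the input length.

**Theorem 4.1.** *Given an efficient function $f$ on $\Sigma^k$, with $k$ polynomially bounded, and a moderate $\eta$, one can construct in polynomial time an instance of $\mathrm{MEP}_n$ each of whose solutions yields an $\eta$-critical point of $f$ in polynomial time.*

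We replace $f$ first by a circuit, then by a sum of terms $c/(1+t^2)$ with $t$ affine, and finally by a quadratic form.

### 4.1 From functions to circuits

A *bounded circuit* has input gates that copy a coordinate of $y\in\Sigma^k$. Its other gates are rational constants in $[-1,1]$ and

$$\frac{a+b}4,\qquad \frac{ab}4,\qquad S(a)=\frac{3a-a^3}2 .$$

Each of these maps arguments in $[-2,2]$ into $[-1,1]$.

A formula of polynomial size in previously computed values can be computed up to a known moderate factor. Indeed, before each addition we multiply by constants to equalize the two factors. The bit length of the factor is then linear in the size of the formula.

**Lemma 4.2.** *Let $c,\rho,\zeta\in(0,\frac12)$ be moderate. For some polynomially bounded $j$, the function $\sigma(a)=S^{\circ j}(ca)$ satisfies, on $[-1/c,1/c]$,*

$$|\sigma|\le1,\qquad 0\le\sigma'\le O\Big(\frac1\rho\log\frac1{\rho\zeta}\Big),\qquad |\sigma(a)-\operatorname{sgn}a|+\sigma'(a)\le\zeta\ \text{ if }|a|\ge\rho.$$

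**Proof.** Iterate $S$ from $a_0=c\rho/2$. While $a_j\le\frac12$, the iterates grow by a factor of at least $11/8$, so their squares sum to at most $1$. Since $a_{j+1}=\frac32a_j(1-a_j^2/3)$, the first index $j_0$ with $a_{j_0}>\frac12$ satisfies $(3/2)^{j_0}\le3/(c\rho)$.

After that we use $\frac32(1-S(a))\le(\frac32(1-a))^2$. A further $j_1$ steps, with $2^{j_1}=O(\log(1/\rho\zeta))$, give $1-\sigma(\rho/2)\le\rho\zeta/4$.

The function $\sigma$ is odd, increasing, and concave on $[0,1/c]$. Hence $\sigma'(a)\le\zeta/2$ for $|a|\ge\rho$. Everywhere, $\sigma'\le c(3/2)^{j_0+j_1}$. ∎

We call $\sigma$ a $(\rho,\zeta)$-sign.

**Lemma 4.3.** *For efficient $f$ and moderate $\eta$, one can construct a bounded circuit computing $cP$, where $c$ is moderate and $\|\nabla P-\nabla f\|\le\eta$ on $\Sigma^k$.*

**Proof.** Extend $f$ to a neighborhood in $\mathbb R^d$, $d=5k$, by nearest-point projection. Let $L\ge1$ bound the extension, its gradient and the local Lipschitz constant of its gradient. Let $\Delta$ be a small power of two, and put $\rho=\Delta/(6(d+1))$. In this proof, "poly" means polynomial in the input length and $\log(1/\Delta)$.

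**Exact thresholds.** For $j=0,\dots,d$, take the grid of mesh $\Delta$ shifted by $j\Delta/(d+1)$ in every coordinate. Binary search finds the cell containing $y$. A Boolean circuit then computes, to accuracy $\Delta^2$, the coefficients of the affine Taylor polynomial of $f$ at the center of that cell.

Both computations consist of gates $b_i=\operatorname{sgn}m_i$. Here $m_i$ is affine in $y$ and earlier bits, with coefficients of total magnitude $O(1)$. For example, NAND is $\operatorname{sgn}(1-b-b')$.

Call grid $j$ *good* at $y$ if all its arguments satisfy $|m_i|\ge\rho$. Each coordinate of $y$ is at distance less than $3\rho$ from a wall of at most one grid. So some grid has all $|m_i|\ge3\rho$.

**Soft thresholds.** Replace each sign by a $(\rho/2,\Delta^2)$-sign, obtaining polynomials $\tilde b_i$ and $\tilde m_i$. Suppose $|m_l|\ge\rho$ at $y$ for all $l<i$. Induction with Lemma 4.2 shows that $\tilde b_l-b_l$ for $l<i$, and $\tilde m_i-m_i$, have values and gradients $O(\Delta^2)$ at $y$.

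Let $T_j$ be the Taylor polynomial assembled from the soft output bits of grid $j$. If $j$ is good, then

$$|T_j-f|\le\mathrm{poly}\cdot L\Delta^2,\qquad \|\nabla(T_j-f)\|\le\mathrm{poly}\cdot L\Delta.\tag{2}$$

Let $\Gamma=2^{\mathrm{poly}}$ bound the gradients of all soft quantities. For every $j$, the two left sides of (2) are at most $\mathrm{poly}\cdot L\Gamma$.

**Gluing.** Take a $(\rho/2,\Delta^2/\Gamma^2)$-sign $\sigma$, and define

$$\vartheta(a)=1-\tfrac12\sigma(a+2\rho)+\tfrac12\sigma(a-2\rho)\in[0,1].$$

Up to an error $\Delta^2/\Gamma^2$ in value and derivative, $\vartheta$ is $0$ for $|a|\le3\rho/2$ and $1$ for $|a|\ge5\rho/2$. Let $g_j$ be the product of $\vartheta(\tilde m_i)$ over the gates of grid $j$. Put

$$\chi_j=g_j\prod_{l<j}(1-g_l),\qquad P=\sum_j\chi_jT_j .$$

If $j$ is good, then $\|\nabla g_j\|\le\mathrm{poly}/\Delta$. Otherwise, the factor belonging to the first gate with $|m_i|<\rho$ gives $g_j\le\Delta^2/\Gamma^2$ and $\|\nabla g_j\|\le\mathrm{poly}\cdot\Delta/\Gamma$. The same bounds follow for $\chi_j$. For a grid with all $|m_i|\ge3\rho$, the value and gradient of $1-g_j$ are at most $\mathrm{poly}\cdot\Delta^2$.

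Now differentiate the identity

$$P-f=\sum_j\chi_j(T_j-f)-f\prod_j(1-g_j).$$

Every term has gradient at most $\mathrm{poly}\cdot L\Delta$. A moderate $\Delta$ makes the total at most $\eta$. ∎

### 4.2 From circuits to local terms

The linear map $u\mapsto(u_1+u_3,u_2+u_4,u_5)$ identifies each component of $\Sigma$ with $S^2$ or its equator. We use these three coordinates for the auxiliary variables below.

A *window* on a power of $\Sigma$ is a linear map $\xi$ into $\mathbb R^9$, of operator norm at most $2$, for which $\|\xi\|^2$ is a constant at most $3$ on that power of $\Sigma$. Up to three auxiliary variables form a window. So does one auxiliary variable together with all five coordinates of another factor.

**Lemma 4.4.** *Let a bounded circuit with $s$ gates compute $P$ on $\Sigma^k$, and let $\eta$ be moderate. One can construct a function $\Phi(y,u)$ on $\Sigma^{k+s}$ and a moderate $\tau$ such that $y$ is $\eta$-critical for $P$ whenever $(y,u)$ is $\tau^2$-critical for $\Phi$. The function $\Phi$ is a sum of $s+1$ terms, each depending on one window.*

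**Proof.** Define

$$v(u)=2(u_1^2-u_2^2)\in[-2,2],\qquad w(t)=\tfrac12\big(\sqrt{2+t},\sqrt{2-t},0\big).$$

Then $\|w(t)\|=1$ and $v(\pm w(t))=t$.

Give gate $l$ a variable $u^l$. If it applies $\phi$ to gates $i$ and $j$, put $W^l=w(\phi(v(u^i),v(u^j)))$. For an input or constant gate, apply $w$ to that coordinate or constant. The argument of $w$ always lies in $[-1,1]$. Set

$$\Phi=\sum_{l=1}^s\langle u^l,W^l\rangle+\tau v(u^s).$$

Consider a $\tau^2$-critical point. Below, $C$ denotes absolute constants. Let $e_l$ be the sine of the angle between $u^l$ and $W^l$. The gradient of the $l$-th term in $u^l$ has norm $e_l$. Its gradient in the other variables is at most $Ce_l$, because $dW^l\perp W^l$. Therefore

$$e_l\le C\tau+C\sum_{j>l}e_j .$$

Backward induction gives $e_l\le C^s\tau$. Let $t_l(y)$ be the true value of gate $l$. Forward induction now shows that $u$ is within $C^s\tau$ of a point $u_*$ with $u_*^l=\pm w(t_l(y))$.

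Take a unit tangent vector $\dot y$, and define successively

$$\dot u^l=\big(\dot W^l(W^l)^T-W^l(\dot W^l)^T\big)u^l .$$

This rotates $u^l$ together with $W^l$, so each $\langle u^l,W^l\rangle$ has derivative zero. It also preserves the equator. By induction, $\dot u$ is bounded by $C^s$ and is $C^s$-Lipschitz in $u$.

Criticality implies that the derivative of $v(u^s)$ is at most $C^s\tau$ in magnitude. A bound of the same form therefore holds at $u_*$. There the recursion gives $\dot u^l=\pm\dot W^l$, so this derivative equals $\langle\nabla P,\dot y\rangle$. Choose $\tau\le\eta/C^s$. ∎

**Lemma 4.5.** *For moderate $\eta$ and $t_0$, one can construct*

$$\Lambda=\sum_{i=1}^r\frac{c_i}{1+t_i^2},\qquad t_i=\langle a_i,(1,\xi_i)\rangle,\quad\|a_i\|\le t_0,\tag{3}$$

*where the $\xi_i$ are windows and $\|\nabla\Lambda-\nabla\Phi\|\le\eta$.*

**Proof.** The Taylor series of $w$ converges geometrically in $C^1[-1,1]$. We can thus replace each term of $\Phi$ by a rational polynomial in its window, of degree at most $2q$ with $q$ polynomially bounded.

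The powers $(1+\langle a,\xi\rangle)^{2q}$, for $a\in\{0,\dots,2q\}^9$, span these polynomials. This follows by expanding them, since the monomials in $a$ that occur are independent on the grid. The coefficients are found by linear algebra.

Finally, solve the Vandermonde system $\sum_{j=0}^q\omega_j(-j^2)^i=\mathbf 1_{i=q}$ for $0\le i\le q$. For each affine function $\ell$ above, the geometric series gives

$$\alpha^{-2q}\sum_{j=0}^q\frac{\omega_j}{1+(j\alpha\ell)^2}=\ell^{2q}+O(\alpha^2)$$

in $C^1$, with a moderate implied constant. Choose $\alpha$ small enough. ∎

### 4.3 A gadget with the same effect at every stationary point

Write $\mathbb R^n=(\mathbb R^{10})^5\oplus\mathbb R^{n-50}$. Let $D$ act as $-2,-1,0,1,2$ on the first five summands and as $0$ on the last.

**Lemma 4.6.** *There are absolute constants $t_0,\gamma>0$ with the following property. Let $t(y)$ be as in (3), let $0<\delta\le t_0$, and let $\kappa\in\{1,-1\}$. One can construct an affine map $b(y)\in\mathbb R^n$ such that*

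$$H(x,y)=x^TDx+2\langle b(y),x\rangle,\qquad x\in S^{n-1},$$

*satisfies*

$$\nabla_yH=\frac{\kappa\delta^2}{2\gamma}\,\nabla\frac1{1+t^2}+O(\varepsilon+\delta^3)$$

*at every point where $\|\nabla_xH\|\le\varepsilon\le1$.*

**Proof.** Split $b$ into blocks $b_{-2},\dots,b_2$, followed by zeros. For $|\lambda|>2$, the stationarity equation gives $x=(\lambda-D)^{-1}b$. Define

$$\Theta(\lambda)=\lambda+\sum_{j=-2}^2\frac{\|b_j\|^2}{\lambda-j}.$$

Then $\Theta'(\lambda)=1-\|x\|^2$, and $H=\Theta(\lambda)$ when $\|x\|=1$. We first prescribe $\Theta$ and then find $b$.

**Choice of $\Theta$.** Put

$$q_0=\Big(\sum_j(10-j)^{-2}\Big)^{-1}\approx18.8,\qquad g(\lambda)=\lambda+\sum_j\frac{q_0}{\lambda-j}.$$

The function $g$ is odd, $g'(\pm10)=0$, and $\gamma:=g''(10)>0$. With $\Pi(\lambda)=\prod_j(\lambda-j)$, let

$$c(\lambda)=K_1\frac{(\lambda^2-100)^2}{\Pi(\lambda)},\qquad a_\pm(\lambda)=K_2\frac{(\lambda^2-100)(\lambda\pm10)}{\Pi(\lambda)}.$$

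Choose $K_1,K_2$ so that $c''(10)=\gamma$ and $a_+'(10)=1$. By symmetry, $c''(-10)=-\gamma$ and $a_-'(-10)=-1$. The functions $c,c',a_+,a_-$ vanish at both $10$ and $-10$, and $a_+'(-10)=a_-'(10)=0$.

We prescribe

$$\Theta=g+t^2c+\delta(p_+a_++p_-a_-),\qquad (p_+,p_-)=\begin{cases}(t,1),&\kappa=1,\\(1,t),&\kappa=-1.\end{cases}$$

**Choice of $b$.** Partial fractions give the required $\|b_j\|^2$ as a quadratic polynomial in $t$. It differs from $q_0$ by multiples of $t^2$, $\delta t$ and $\delta$. Because $\|\xi\|$ is constant, it equals $(1,\xi)^TQ_j(1,\xi)$ for a symmetric matrix

$$Q_j=\frac{q_0}{1+\|\xi\|^2}I_{10}+O(t_0).$$

For small $t_0$, this matrix is positive definite. Set $b_j=Q_j^{1/2}(1,\xi)$. Since $5q_0\approx94$, we may also assume $9\le\|b\|\le10$.

**Critical values.** At $\delta=0$ we have $\Theta'(\pm10)=0$ and $\Theta''(\pm10)=\pm\gamma(1+t^2)$. The implicit function theorem gives zeros $\lambda_\pm$ of $\Theta'$, analytic in $(t,\delta)$. Their values are

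$$V_\pm=\Theta(\lambda_\pm)=g(\pm10)\mp\frac{\delta^2p_\pm^2}{2\gamma(1+t^2)}+O(\delta^3),$$

and the $t$-derivative of the remainder is also $O(\delta^3)$. Now use $t^2/(1+t^2)=1-1/(1+t^2)$. On *both* branches,

$$V_\pm=\text{constant}+\frac{\kappa\delta^2}{2\gamma(1+t^2)}+O(\delta^3).$$

The unit vectors $x_\pm=(\lambda_\pm-D)^{-1}b$ are stationary in $x$. Hence $\nabla_yH(x_\pm,y)=\nabla V_\pm$.

**No other branches.** If $\|\nabla_xH\|\le\varepsilon$, then $Dx+b=\lambda x+r$ for some $\lambda$, with $\|r\|\le\varepsilon/2$. Taking norms gives $6\le|\lambda|\le13$. Thus $x=(\lambda-D)^{-1}b+O(\varepsilon)$ and $\Theta'(\lambda)=O(\varepsilon)$.

On each of $[6,13]$ and $[-13,-6]$, the function $\Theta''=2\sum_j\|b_j\|^2/(\lambda-j)^3$ is bounded away from zero. So $\lambda=\lambda_\pm+O(\varepsilon)$ and $x=x_\pm+O(\varepsilon)$. The claim follows because $\nabla_yH$ is Lipschitz in $x$. ∎

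### 4.4 Assembling the correlation matrix

SUMCOR allows interactions only between different views, and all our views must have dimension $n$. We meet both requirements by coupling views in pairs. For a diagonal matrix $C$ with diagonal entries in $\{1,\dots,n\}$, let

$$\mathcal M_C=\{(z,\pm z): z\text{ is a unit eigenvector of }C\}.$$

**Lemma 4.7.** *Let $R$ be a quadratic form of moderate norm in pairs of unit vectors $(z_i,z_i')$, and let $\varepsilon\le1$ be moderate. For a sufficiently large moderate $K$, every $\varepsilon$-critical point of*

$$K\sum_i z_i^TC_iz_i'+R$$

*projects to an $O(\varepsilon)$-critical point of $R$ on $\prod_i\mathcal M_{C_i}$.*

**Proof.** The constants in $O(1/K)$ below are moderate. For one pair, put $\mu=z^TCz'$. Criticality gives

$$Cz'=\mu z+O(1/K),\qquad Cz=\mu z'+O(1/K).$$

Hence $C^2z=\mu^2z+O(1/K)$. The eigenvalues of $C$ are positive integers. So $z$ is within $O(1/K)$ of an eigenspace, and $z'=\pm z+O(1/K)$.

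Rotating that eigenspace simultaneously in $z$ and $z'$ preserves the coupling term. The derivatives of $R$ along these rotations are therefore $O(\varepsilon)$. Moving to the nearest point of $\prod_i\mathcal M_{C_i}$ changes them by $O(1/K)$. At that point, rotations with bounded generators produce every unit tangent vector. ∎

**Proof of Theorem 4.1.** By Lemmas 4.3–4.5, it suffices to treat a function $\Lambda(y)$ of the form (3), with all $c_i\ne0$. Put $\delta_i=\delta\sqrt{2\gamma|c_i|}$, where $\delta$ is small. Apply Lemma 4.6 with $t_i$, $\delta_i$ and $\kappa=\pm\operatorname{sgn}c_i$ to obtain $b_i^\pm$ and $H_i^\pm$.

We use three kinds of pairs.

- One reference pair has $C=\operatorname{diag}(1,\dots,n)$. Let $\rho$ be the sum of the coordinates of its first vector. On $\mathcal M_C$ we have $\rho=\pm1$.
- Each factor $\Sigma$ has a pair whose matrix $C$ has two-dimensional eigenspaces, except for one of dimension three if $n$ is odd. Choose a linear map $\mathbb R^n\to\mathbb R^2\oplus\mathbb R^3$ sending each eigenspace isometrically onto the summand of the same dimension. The corresponding factor of $y$ is the image of the first vector.
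- Each term of $\Lambda$ has a pair $(x_i,x_i')$ with $C=I$.

Multiply the constant terms of the maps $b_i^\pm$ by $\rho$, making them linear. Define

$$R=\sum_{i=1}^r\Big(x_i^TDx_i'+\langle b_i^+,x_i+x_i'\rangle+\langle b_i^-,x_i'-x_i\rangle\Big).$$

Consider an $O(\varepsilon)$-critical point of $R$ on the product of the sets $\mathcal M_C$. Since $R$ is even, we may assume $\rho=1$. The $i$-th summand equals $H_i^+$ if $x_i'=x_i$, and $-H_i^-$ if $x_i'=-x_i$. Whatever these signs are, Lemma 4.6 gives

$$\delta^2\|\nabla\Lambda(y)\|=O\Big(r\varepsilon+\sum_i\delta_i^3\Big).$$

Choose $\delta$, and then $\varepsilon$, to reach the required accuracy. Then choose $K$ by Lemma 4.7.

The resulting quadratic form has a symmetric matrix $B$ with zero diagonal blocks. Round its entries to rationals so that its gradient changes by at most $\varepsilon/2$. For a moderate rational $K'>\|B\|$, the matrix $A=I+B/K'$ is positive definite and has identity diagonal blocks. Its $\varepsilon/(2K')$-critical points have the required property. ∎

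## 5 Hard instances

An efficient function is *hard* for an instance if, for some moderate $\eta$, every $\eta$-critical point yields a solution in polynomial time. In the proofs below, "small" means at most $\eta$ times a moderate number independent of $\eta$. We choose $\eta$ last.

Let $\psi(a)=3a^2-2a^3$ on $[0,1]$, extended by $0$ to the left and $1$ to the right. Define $\beta(z)=\psi(2-4|z|)$. This bump equals $1$ for $|z|\le\frac14$ and $0$ for $|z|\ge\frac12$. It satisfies

$$\min(\beta,1-\beta)\le|\beta'|.\tag{4}$$

We build families of functions in *stages*. A stage lasts one unit of time, and its parameter $a\in[0,1]$ is $\psi$ of the elapsed time. Concatenating stages then preserves Lipschitz continuity of the gradient.

### 5.1 A hard function on an annulus

**Lemma 5.1.** *For every Iter instance there is a hard function $G(\theta,z)$ on $S^1\times[-1,1]$ such that $|G|\le1$ and*

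$$\operatorname{sgn}(z)\,\partial_zG\le-\tfrac14\ \text{ if }|z|\ge\tfrac14,\qquad G=-\big(|z|-\tfrac18\big)^2\ \text{ if }|z|\ge\tfrac12 .$$

**Proof.** Put $\chi(z)=\beta(z/8M)$ and

$$B_v(z)=\sum_{w\ge v,\ w\text{ active}}\beta(z-w).$$

We define a family $E(t,z)$ that goes from $\chi$ to $B_M=0$ in $T=2M+2$ stages.

The first stage is $\beta(z/r)$, with $r=8M-(8M-1)a$. The second interpolates linearly from $\beta$ to $B_0\ge\beta$. Each node $v$, in increasing order, then gets two stages. If $v$ is inactive, both are constant. If $v$ is active, the first is $B_v\circ\phi_a$, where

$$\phi_a(z)=z-a\,(C(v)-v+1)\,\psi\big(4(C(v)-z)\big),$$

and the second interpolates linearly from $B_v\circ\phi_1$ to $B_{v+1}$.

If $C(v)$ is active, then $B_v\circ\phi_1\le B_{v+1}$. Indeed:

- for $z\le C(v)-\frac14$, the left side is zero;
- for $C(v)-\frac14\le z\le C(v)$, the right side is one;
- for $z\ge C(v)$, the two sides agree.

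Also $\phi_a'\ge1$ and $|\partial_a\phi_a|\le M$. Consequently,

$$\partial_tE\ge-6M|\partial_zE|\tag{5}$$

holds at all times, except during the second stage of a node that solves Iter.

Now define, for $|z|\le8M$,

$$g(t,z)=E(t,z)+\frac tT\chi(z)-(|z|-M)_+^2 .$$

Its values and gradients agree at $t=0$ and $t=T$, so it is periodic in $t$. Evaluating it requires only a few values of $C$.

For $|z|\le M$ we have $\partial_zg=\partial_zE$. For $|z|\ge M$, the family $E$ vanishes after the first stage, so all three terms of $g$ are nonincreasing in $|z|$. Hence

$$|\partial_zg|\ge|\partial_zE|+2(|z|-M)_+ .$$

A point with small gradient must therefore have $|z|\le2M$, where $\chi=1$. If (5) holds there, then $\partial_tg\ge1/T-6M|\partial_zg|$, which is not small. So $t$ identifies a solution.

Take $G(\theta,z)=g(T\theta/2\pi,8Mz)/(8M)^2$. ∎

### 5.2 Even dimension

**Lemma 5.2.** *For every Iter instance and $q\in\{1,2\}$, there is a hard function on $S^1\times S^q$.*

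**Proof.** For $y\in S^q$ write $z=y_1$, and define

$$f(\theta,y)=y_2e^{\ell(\theta,z)},\qquad \ell=G-\tfrac12\beta(z)\log(1-z^2).$$

We have $\nabla f=e^\ell(\nabla y_2+y_2\nabla\ell)$ and $\|\nabla y_2\|=\sqrt{1-y_2^2}$. So at a point with small gradient, $|y_2|$ has a moderate lower bound. The same holds for $\sqrt{1-z^2}$.

Vary $(\theta,z)$ while fixing the direction of $(y_2,\dots,y_{q+1})$. Up to a constant, $\log|f|$ then equals

$$G(\theta,z)+\tfrac12(1-\beta(z))\log(1-z^2),$$

so this function has small gradient. Its second term is nonincreasing in $|z|$. Lemma 5.1 therefore forces $|z|<\frac14$. There the second term vanishes, and $G$ yields a solution. ∎

For even $n$ we have $\Sigma^2=S^1\times S^1$. Theorem 4.1, Lemma 5.2 and Proposition 3.2 prove the even case of Theorem 3.1.

### 5.3 Odd dimension

We first put the combinatorial problem into layered form. The argument is that of [11, Lemma 4], with $2^k$ sources in place of one.

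**Lemma 5.3.** *Every problem in $\mathsf{CLS}[\frac12]$ reduces to Dyadic End-of-Line on a layered system with $k\ge2$.*

**Proof.** By (1), an instance gives both a SOPL instance $\mathcal S$ and a dyadic instance $\mathcal D$. Solving either suffices. We may assume that the known source $o$ of $\mathcal S$ has an outgoing edge.

Extend every other source of $\mathcal S$ back to layer $0$ along a private path. Let $Q\ni o$ be the resulting set of sources. Let $U$ be the set of nodes of $\mathcal D$ with an actual incoming edge. Membership in both sets is easy to test.

The new system has two halves. The first contains a reversed copy of $\mathcal S$ for each $v\in U$, ending at $Q\times\{v\}$. It also contains a straight path ending at $(o,v)$ for each known source $v$ of $\mathcal D$. These straight paths start at the new known sources. The second half contains a forward copy of $\mathcal S$ for each $v\in U$.

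Between the halves, join $(q,v)$ to $(q,v)$ for $q\in Q\setminus\{o\}$ and $v\in U$. Join $(o,v)$ to $(o,w)$ for each edge $v\to w$ of $\mathcal D$.

Every unbalanced node is a copy of a sink of $\mathcal S$, or is a node $(o,v)$ with $v$ unbalanced in $\mathcal D$. Taking four disjoint copies ensures $k\ge2$. ∎

Next we represent the paths by moving bumps. Write $y=(y^1,\dots,y^k)\in(S^2)^k$.

**Lemma 5.4.** *For a layered system with $k\ge2$, there are an efficient function $E:\mathbb R\times(S^2)^k\to[0,1]$ and a moderate $K$ with the following properties.*

1. *For $t\le0$, $E=\beta\Big(M\sqrt{\sum_i2(1-|y^i_3|)}\Big)$, where $M\ge2^k$ is the size of a layer.*
2. *For $t\ge1$, $E=0$.*
3. *Unless $(t,y)$ yields an unbalanced node,*

$$|\partial_tE|+\min(E,1-E)\le K\|\nabla_yE\|.\tag{6}$$

**Proof.** We move particles in $[0,1]^k$. Map this cube into $(S^2)^k$ by applying $a\mapsto(\sin\pi a,0,\cos\pi a)$ to each coordinate. A particle with image $p(t)$ contributes $\beta(M\|y-p(t)\|)$ to $E$.

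Start with a particle at every corner. This gives property 1. Label each corner by the integer $v$ that it represents in binary, with the first coordinate most significant. In one stage, move its first coordinate linearly to $v/M$. In a second, move its other coordinates to zero. The particles now represent the known sources.

At each layer, the particles initially represent the nodes with incoming edges. Interpolate linearly from their sum of bumps to the sum for the nodes with outgoing edges. Only bumps of unbalanced nodes change. Then, for all edges $v\to w$ simultaneously, move the first two coordinates in three stages:

$$\tfrac1M(v,0)\ \longrightarrow\ \tfrac1M(v,w)\ \longrightarrow\ \tfrac1M(w,w)\ \longrightarrow\ \tfrac1M(w,0).$$

No particles remain after the last layer. Rescale time to $[0,1]$ to obtain property 2.

Any two particles always differ by at least $1/M$ in some coordinate. In the first stage, two particles agreeing in the other coordinates keep their order and stay at least $2^{k-1}/M$ apart. In every later stage, one fixed coordinate carries distinct labels. The images are thus at least $2/M$ apart, and the bumps have disjoint supports.

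On the support of a bump, $\arccos(y_3^i)/\pi$ is within $1/(4M)$ of the particle's $i$-th coordinate. Rounding leaves at most two candidate labels, which the circuits can test. So $E$ is efficient.

On such a support, the gradient of $\|y-p\|$ has norm at least $\frac12$ away from $p$. Particle speeds have a moderate bound. Together with (4), this gives (6) except on the changing bumps, whose labels are solutions. ∎

**Proposition 5.5.** *Given an Iter instance and a layered system with $k\ge2$, there is a function on $(S^2)^{k+1}$ that is hard for the task of solving one of them.*

**Proof.** On $S^2$ define $h(u)=-G(\theta,u_3)$, where $\theta$ is the longitude. On the caps $|u_3|\ge\frac12$, it equals $(|u_3|-\frac18)^2$. A point where $\nabla h$ is small either yields a solution of Iter or is at small distance from a pole.

**A function on a cylinder.** Put $H(y)=\frac1{4k}\sum_ih(y^i)$, so that $|H|\le\frac14$. Define

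$$\mu(t)=\begin{cases}(t+2)_+^2,&t\le-1,\\2t+3,&t\ge-1,\end{cases}\qquad \nu(t)=\psi(-t),$$

and, with $E$ from Lemma 5.4,

$$f(t,y)=t-\mu(t)\big(1-E(t,y)\big)+\nu(t)H(y).$$

Its gradient has a moderate bound. Also $\partial_tf=1$ for $t\le-2$, and $\partial_tf=-1$ for $t\ge1$.

The two summands of $\nabla_yf=\mu\nabla_yE+\nu\nabla H$ have nonnegative inner product. Indeed, $\nu\ne0$ implies $t<0$. The support of $E$ then lies in the caps, where both $E$ and $H$ are nondecreasing functions of the quantities $|y_3^i|$.

Suppose that $\nabla f$ is small at a point yielding no solution. Then both summands are small.

- If $t\le-1$, then $\nu=1$, so every $y^i$ is close to a pole. Thus $E=1$ nearby, and $\partial_tf=1$.
- If $t\ge-1$, then $\mu\ge1$, so $\nabla_yE$ is small. By (6), so are $\partial_tE$ and $\min(E,1-E)$. We have
$$\partial_tf=2E-1+\mu\,\partial_tE+\nu'H.$$
Here $|\nu'H|\le\frac38$, and $\mu\le5$ wherever $\partial_tE\ne0$. Hence $|\partial_tf|\ge\frac12$.

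Both cases are contradictions. So for some moderate $\eta$, every $\eta$-critical point of $f$ yields a solution.

**Replacing the line by a sphere.** For $u\in S^2$, put

$$F(u,y)=h(u)+\kappa\delta f(u_1/\delta,y).$$

Consider an $\varepsilon$-critical point with $\varepsilon\le\kappa/4$. The $u$-gradient of the second term is at most $\kappa\sup|\partial_tf|$. If $\kappa$ is small enough, $u$ therefore yields a solution of Iter or lies in a cap.

In a cap, use $(u_1,u_2)$ as coordinates and put $t=u_1/\delta$. The coordinate field $\partial_{u_1}$ has length at most $2$, and

$$\partial_{u_1}F=-\delta t\,\omega+\kappa\,\partial_tf,\qquad \omega=\frac{2(|u_3|-1/8)}{|u_3|}\in[0,2].$$

If $|t|\ge2$, the two terms have the same sign, giving $|\partial_{u_1}F|\ge\kappa>2\varepsilon$. Hence $|t|<2$, and

$$|\partial_tf|\le\frac{2\varepsilon+4\delta}\kappa,\qquad \|\nabla_yf\|\le\frac\varepsilon{\kappa\delta}.$$

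Choose $\delta$, and then $\varepsilon$, so that $(t,y)$ is $\eta$-critical for $f$. ∎

**Proof of Theorem 3.1 for odd $n$.** Membership follows from Propositions 3.2 and 3.3.

Take an instance of any problem in $\mathsf{CLS}[\frac12]$. Reduce it to Iter and, by Lemma 5.3, to a layered system. A solution of either solves the original instance.

Define a function on $\Sigma^{k+1}$ separately on each component. On $(S^2)^{k+1}$, use Proposition 5.5. On every other component, apply Lemma 5.2 to the first circle factor and one other factor. Distinct components are a constant distance apart, so the combined function is efficient and hard. Theorem 4.1 turns it into an instance of $\mathrm{MEP}_n$. ∎

## 6 Discussion

Giving up global optimality does not make multiset CCA tractable at high accuracy. Suppose that a method with polynomial-time steps, started from an efficiently computable point, always reduced the residual at a linear rate $1-1/\mathrm{poly}$. By Theorem 3.1, it would solve every problem in PLS in polynomial time. This applies to Horst's iteration and to any proposed replacement. It is a worst-case statement, consistent with the good behavior reported in [21].

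The dependence on parity comes from the Euler characteristic of the feasible set, which is $0$ in the even case and $2^m$ in the odd case. If $m$ is logarithmic in the input length, Proposition 3.3 and [10] place the odd case in CLS. The larger class appears when there are many views. Its separation from CLS and PLS is proved only in the query model, since an unconditional separation would imply $\mathsf P\ne\mathsf{NP}$.

Our upper bounds hold in all dimensions, but the gadget needs fifty coordinates. The dimensions $2\le n<50$ remain open. So do the complexity of stationary points for Kettenring's sum of squared correlations and generalized variance criteria [17], and the complexity of MEP under random perturbations of inverse polynomial size.

## Appendix A: Notation

- $S^q$ is the unit sphere in $\mathbb R^{q+1}$. A view of dimension $n$ ranges over $S^{n-1}$.
- Vector norms are Euclidean, and matrix norms are operator norms.
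- Gradients are taken along the stated domain, except in the proof of Lemma 4.3, which uses ambient gradients.
- An estimate in $C^1$ bounds both a function and its gradient.
- $a_+=\max(a,0)$ in Section 5, and $S^{\circ j}$ is the $j$-fold iterate of $S$.
- Implied constants may depend on the fixed dimension $n$. Constants that are only moderate are identified explicitly.
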